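\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\rz}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\pt}{\partial_t}
\newcommand{\br}{\overline{\rho}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\uad}{{\cal U}_{\rm ad}}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent\underline{\sc Step #1:}\ \ }
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\sc #1:}\quad}

\begin{document}

\begin{center}
{\bf\LARGE Microscopic derivation of a nonstandard\\[2mm] nonlocal phase field system\\[3mm] and of its optimal control problem}

\vspace{8mm}
{\small {\bf Key words:} Hydrodynamic limit, nonlocal phase field systems, Kac interaction,\\ conservative noise, distributed optimal control.\\[2mm]
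{\bf AMS (MOS) Subject Classification:} 35K55, 49J20, 60K35, 74A15, 82C22.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We derive the nonlocal version of Podio-Guidugli's phase segregation system from a three-dimensional lattice model. Each site carries a real order parameter of mass $m$, which obeys Newton's law with a Kac interaction, and a Gaussian internal energy, which is exchanged between neighbors by a conservative noise. The chemical potential appears as the local inverse temperature. The microscopic potentials are regular, and the lattice spacing $h$ satisfies $h^{1/8}\le m\to0$. With friction, the lattice converges at the rate $m^{1/2}$ to regular solutions of the viscous system. This covers the global solutions found by Colli, Gilardi and Sprekels for singular potentials, once the nonlinearities are modified outside the range of these solutions. The estimate is uniform over nonanticipating controls, so that macroscopic optimal controls are asymptotically optimal among all admissible microscopic feedbacks. Without friction, the lattice converges to the original nonviscous system, as long as the latter has a classical solution that satisfies a stability condition. Such solutions exist for short times if the data are smooth, compatible and stable. For $m=0$, convergence to the viscous system fails.
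\end{abstract}

\section{Introduction}

Consider a bounded domain $\Omega\subset\rz^3$ with smooth boundary $\Gamma$ and outer normal ${\bf n}$, fix $T>0$, and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. This paper is about the microscopic origin of the system
\begin{align}
&(\varepsilon+2g(\rho))\,\pt\mu+\mu\,g'(\rho)\,\pt\rho-\Delta\mu=u\quad\mbox{in }Q,\label{ss1}\\
&\delta\,\pt\rho+B[\rho]+F'(\rho)=\mu\,g'(\rho)\quad\mbox{in }Q,\label{ss2}\\
&\dn\mu=0\quad\mbox{on }\Sigma,\qquad \rho(0)=\rho_0,\quad\mu(0)=\mu_0\quad\mbox{in }\Omega,\label{ss3}
\end{align}
where $\varepsilon,\delta\ge0$ and $B[\rho](x):=\int_\Omega k(|y-x|)\,\rho(y)\,dy$. For $\varepsilon=\delta=1$, we also treat the following control problem.

\vspace{3mm}\noindent
{\bf (CP)} \ Minimize
\begin{equation}\label{cost}
J(u,\rho,\mu):=\frac{\beta_1}2\|\rho-\rho_Q\|_{L^2(Q)}^2+\frac{\beta_2}2\|\mu-\mu_Q\|_{L^2(Q)}^2+\frac{\beta_3}2\|u\|_{L^2(Q)}^2
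\end{equation}
among the solutions to \eqref{ss1}--\eqref{ss3} whose source $u$ belongs to
\[
\uad:=\bigl\{u:\ 0\le u\le u_{\rm max}\mbox{ a.\,e. in }Q,\ \ \|u\|_{H^1(0,T;L^2(\Omega))}\le R\bigr\}.
\]

Podio-Guidugli \cite{PG} proposed these equations, with $\varepsilon=\delta=0$, $g(\rho)=\rho$ and $-\Delta$ in place of $B$, to describe phase segregation on an atomic lattice. The unknowns are an order parameter $\rho$ and a chemical potential $\mu$. The parameters $\varepsilon$ and $\delta$ were added in \cite{CGPS3} as regularizations. Colli, Gilardi and Sprekels introduced the nonlocal version in \cite{CGS3}. In \cite{CGS}, which is our starting point, they proved that {\bf (CP)} is solvable and established first-order optimality conditions.

The model rests on an unusual postulate. The mass balance of the Cahn--Hilliard theory is replaced by a balance of ``microenergy'' and an imbalance of ``microentropy'', in which $\mu$ plays the part of a coldness, that is, of an inverse temperature (see \cite[Sect.~2]{CGPS6}). This is why the time derivatives in \eqref{ss1} do not combine to $\pt((\varepsilon+2g(\rho))\mu)$. The nonlocal Cahn--Hilliard equation, which motivated \cite{CGS3}, is known to be the limit of a particle system \cite{GL}. To our knowledge, no such justification is available for any version of Podio-Guidugli's model, although the model is meant to describe a lattice. We give one here.

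The construction starts from the local free energy $F(\rho)-\mu\,(g(\rho)+\varepsilon/2)$ of the model. Put
\[
a:=\varepsilon+2g,\qquad s:=\sqrt a .
\]
If $\xi$ is a standard Gaussian variable, then
\begin{equation}\label{free}
-\frac1\mu\,\log\EE\,e^{-\mu\,(F(\rho)-s(\rho)\xi)}=F(\rho)-\mu\,\Bigl(g(\rho)+\frac\varepsilon2\Bigr).
\end{equation}
Thus the postulated free energy is that of a site at inverse temperature $\mu$ whose energy levels have a Gaussian distribution, as in \cite{Der}, with mean $F(\rho)$ and variance $\varepsilon+2g(\rho)$. Since a Laplace transform determines the measure, no other distribution has this free energy. In particular, $\varepsilon$ is the part of the variance that does not depend on the phase. A physical meaning of this parameter was sought in \cite{CGPS4}.

We therefore attach to each site $x$ of a lattice with spacing $h$ a real order parameter $r_x$ of mass $m$ and an internal variable $\xi_x$, with the energy $F(r_x)-s(r_x)\xi_x$. The order parameters interact through a Kac potential and follow Newton's law with friction~$\delta$. Neighboring sites exchange internal energy at random, at a rate of order $h^{-2}$. The equations are \eqref{l1}--\eqref{l3} below. Under the assumptions of Section~2, and for $h^{1/8}\le m\to0$, we prove the following.
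\begin{itemize}
\item For $\delta>0$, the lattice converges at the rate $m^{1/2}$ to sufficiently regular solutions of \eqref{ss1}--\eqref{ss3} (Theorem~4.1). This applies, for every $T$, to all states of {\bf (CP)} under the hypotheses of \cite{CGS}. The control may depend on the whole microscopic past.
\item With high probability, no admissible microscopic feedback beats the optimal value of {\bf (CP)} by more than $O(m^{1/4})$, and every optimal control of {\bf (CP)} achieves this value on the lattice up to the same error (Corollary~4.2).
\item For $\delta=0$ and $u=0$, the lattice conserves energy exactly. For $\delta=0$ and a deterministic source, it converges to the original nonviscous system, as long as the latter has a classical solution satisfying the stability conditions \eqref{S1}--\eqref{S2} (Theorem~5.1). The choice $\varepsilon=0$, $g(\rho)=\rho$ and nonconvex total free energies are admitted. Proposition~5.2 provides such solutions for short times.
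\end{itemize}
The mass does not appear in the limit, but it cannot be omitted: for $m=0$, the lattice does not converge to \eqref{ss1}--\eqref{ss3} (Proposition~4.3).

These results have limits. The variable $r_x$ is a continuous spin rather than an occupation number, and $F$ is an input of the microscopic model. A singular $F$ has to be replaced on the lattice by a regular function that agrees with it on the range of the macroscopic solutions. The exponent $1/8$ is not claimed to be optimal, and the local operator $-\Delta$ is not covered.

Let us discuss the related literature. The exchange noise is of the Ginzburg--Landau type studied in \cite{GPV}. Adding a conservative noise to a Hamiltonian system, and proving convergence while the limit stays smooth, follows \cite{OVY}; see \cite{Olla} for a derivation of thermodynamic transformations in this spirit. Kac interactions lead to nonlocal Allen--Cahn and Cahn--Hilliard equations \cite{DOPT,GL}. The closest earlier model known to us is that of \cite{BBR}, where spins coupled to a linear diffusion give rise to a Stefan problem.

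The particular difficulty here is that the fluctuations of $\xi_x$ are of order one and act on $r_x$, which in turn determines their variance. This loop can produce a macroscopic effect, as the case $m=0$ shows. We control it in Theorem~3.1 by cutting time into short intervals, as in Khasminskii's averaging method \cite{Kha}. Freezing the slow variable on each interval is not accurate enough for our purpose, so we extrapolate it linearly. For $\delta=0$, we combine this with a relative energy in the sense of \cite{Daf}, which we supplement by finitely many moments of the microentropy in order to make it coercive.

Section~2 contains the assumptions, the lattice system, and two lemmas on the discretization. Section~3 is devoted to the fluctuations. The main results are proved in Section~4 for $\delta>0$ and in Section~5 for $\delta=0$.

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{w\in H^2(\Omega):\dn w=0\mbox{ on }\Gamma\}$. Time derivatives are denoted by $\pt w$, $w_t$ or $\dot w$. The letter $c$ stands for positive constants that may depend on the data in {\bf (A1)}--{\bf (A3)} below, but not on $h$, $m$, the control, or the realization of the noise. We always assume that $h$ is small enough, depending on the same data.

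\section{Problem statement and preliminary results}

Our hypotheses are the following.

\vspace{3mm}\noindent
{\bf (A1)} \ $F,g\in C^3(\rz)$, the functions $F'',F''',g,g',g'',g'''$ are bounded, and $\inf a>0$.

\vspace{2mm}\noindent
{\bf (A2)} \ $k\in C^1(0,+\infty)$ satisfies $|k(y)|\le Cy^{-\alpha}$ and $|k'(y)|\le Cy^{-\alpha'}$ for all $y>0$, where $C>0$, $0<\alpha<3/2$ and $0<\alpha'<5/2$.

\vspace{2mm}\noindent
{\bf (A3)} \ $\rho_0\in V\cap L^\infty(\Omega)$, $\mu_0\in W$, $\delta\ge0$ and $K>0$ are given.

\vspace{3mm}
Note that $ss'=g'$. Condition {\bf (A2)} is taken from \cite[Remark~2]{CGS} and includes the Newtonian potential of either sign. It makes $B$ compact on $H$ and on $C^0(\overline\Omega)$, and bounded from $L^\infty(\Omega)$ into $W^{1,\infty}(\Omega)$. We call a solution to \eqref{ss1}--\eqref{ss3} {\em regular} if
\begin{equation}\label{reg}
\|\rho\|_{W^{1,\infty}(0,T;L^\infty(\Omega))\cap L^\infty(0,T;V)}+\|\mu\|_{H^1(0,T;L^6(\Omega))\cap L^\infty(0,T;W)}\le K .
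\end{equation}

We now describe the lattice. For $x\in h\mathbb Z^3$, let $C_x$ be the open cube with center $x$ and side~$h$. Let $\Lambda$ be the set of all $x$ such that $C_x$ meets $\Omega$, and let $\Omega_h$ be the union of these cubes. Functions $\varphi\in\rz^\Lambda$ are identified with piecewise constant functions on $\Omega_h$, and products of such functions are taken site by site. We denote by $\|\cdot\|_p$ the norm of $L^p(\Omega_h)$, and put $\|\cdot\|:=\|\cdot\|_2$ and $(\varphi,\psi):=h^3\sum_x\varphi_x\psi_x$. Writing $y\sim x$ for nearest neighbors in $\Lambda$, we define
\[
(A\varphi)_x:=h^{-2}\sum_{y\sim x}(\varphi_x-\varphi_y),\qquad
(B_h\varphi)_x:=h^{-3}\int_{C_x}\int_{\Omega_h}k(|y-x'|)\,\varphi(y)\,dy\,dx'.
\]
Both matrices are symmetric, $A\ge0$, and $\|B_h\varphi\|\le c\|\varphi\|$. The difference quotients $(\varphi_y-\varphi_x)/h$ along the edges form the discrete gradient $\nabla_h\varphi$, whose norms are taken with the weight $h^3$ per edge. Thus $\|\nabla_h\varphi\|^2=(A\varphi,\varphi)$. We use the mutually dual norms
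\[
\|\varphi\|_{V_h}^2:=((1+A)\varphi,\varphi),\qquad \|\varphi\|_*^2:=((1+A)^{-1}\varphi,\varphi).
\]
For $f\in L^1(\Omega)$, let $f^e$ be the even reflection of $f$ along the normals to $\Gamma$, and let $(\Pi f)_x$ be the mean of $f^e$ over $C_x$. The reflection commutes with pointwise operations. It is bounded in $L^p$, in $W^{1,p}$, and from $W$ into $H^2$.

\vspace{3mm}\noindent
{\bf (A4)} \ A probability space with a filtration $({\cal F}_t)$ is given. It carries standard $({\cal F}_t)$-Brownian motions $b_{xy}=-b_{yx}$, $x\sim y$, which are independent for different edges, and an ${\cal F}_0$-measurable vector $\zeta_0\in\rz^\Lambda$ with independent standard Gaussian entries. The control $u$ is a progressively measurable $H$-valued process with $|u|\le K$.

\vspace{3mm}
We put $M_x:=\sqrt2\,h^{-1}\sum_{y\sim x}b_{xy}$, so that $d\langle M_x,M_y\rangle=2A_{xy}\,dt$ and $(M,1)=0$. The {\em lattice system} for $r,v,\xi:[0,T]\to\rz^\Lambda$ reads
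\begin{align}
&\dot r=v,\qquad m\,\dot v=-\delta v-F'(r)-B_hr+s'(r)\,\xi,\label{l1}\\
&s(r)\,d\xi=\bigl(-A(\xi/s(r))+\Pi u\bigr)\,dt+dM,\label{l2}\\
&r(0)=\Pi\rho_0,\qquad v(0)=0,\qquad \xi(0)=s(r(0))\,\Pi\mu_0+\zeta_0.\label{l3}
\end{align}
Its coefficients are locally Lipschitz continuous and grow at most linearly, so it has a unique strong solution on $[0,T]$. We measure its distance from a solution $(\rho,\mu)$ to \eqref{ss1}--\eqref{ss3} by
\begin{align}
\Err:=\sup_{0\le t\le T}\Bigl\{\|r(t)-\Pi\rho(t)\|&+\Bigl\|\int_0^t\Bigl(\frac{\xi}{s(r)}-\Pi\mu\Bigr)d\sigma\Bigr\|\nonumber\\
&+\Bigl\|\int_0^t\bigl(s(r)\,\xi-\Pi(a(\rho)\mu)\bigr)d\sigma\Bigr\|\Bigr\}.\label{err}
\end{align}
Time integrals are needed because $\xi_x$ keeps fluctuating. No spatial averaging is involved.

\head{Remark 1} The forces in \eqref{l1}, apart from the friction, derive from the energy
\[
{\cal H}:=\frac m2\|v\|^2+(F(r),1)+\frac12(B_hr,r)-(s(r),\xi).
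\]
Equation \eqref{l2} moves the internal energies $-s(r_x)\xi_x$ along the edges. Hence
\begin{equation}\label{energy}
\frac{d}{dt}{\cal H}=-\delta\|v\|^2-(\Pi u,1).
\end{equation}
Under the Gibbs weight $\exp(-\mu h^{-3}{\cal H}-\frac12\sum_x\xi_x^2)$ with a constant $\mu$, and for given $r$, the variable $\xi_x$ is Gaussian with mean $\mu\,s(r_x)$ and variance one. So $\xi_x/s(r_x)$ measures the local inverse temperature, and $\xi(0)$ is in local equilibrium.

\head{Remark 2} In \cite{CGS}, problem {\bf (CP)} is studied under the following conditions.

\vspace{2mm}\noindent
{\bf (A5)} \ $\varepsilon=\delta=1$; \ $F=F_1+F_2$, where $F_2\in C^3[0,1]$ and $F_1\in C^3(0,1)$ is convex with $F_1'(0+)=-\infty$ and $F_1'(1-)=+\infty$; \ $g\in C^3[0,1]$ is nonnegative and concave; \ $\rho_0\in V$ with $0<\inf\rho_0\le\sup\rho_0<1$; \ $0\le\mu_0\in W$; \ $0\le u_{\rm max}\in L^\infty(Q)$; \ $R>0$; \ $\rho_Q,\mu_Q\in L^2(Q)$; \ the $\beta_i\ge0$ are not all zero.

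\vspace{2mm}\noindent
Assume {\bf (A2)} and {\bf (A5)}. By \cite[Thm.~2.1]{CGS}, each $u\in\uad$ has a unique state ${\cal S}(u)=(\rho,\mu)$. Uniformly in $u$, the function $\rho$ takes values in an interval $[\rho_*,\rho^*]\subset(0,1)$ and is bounded in $H^2(0,T;H)\cap W^{1,\infty}(0,T;L^\infty(\Omega))\cap H^1(0,T;V)$, while $\mu$ is bounded in $H^1(0,T;V)\cap L^\infty(0,T;W)$. By \cite[Thm.~4.1]{CGS}, an optimal control exists. Whenever we assume {\bf (A5)}, we redefine $F$ and $g$ outside $[\rho_*,\rho^*]$ so that {\bf (A1)} holds, and we build the lattice from these functions. The states ${\cal S}(u)$ still solve \eqref{ss1}--\eqref{ss3}, and they are regular with a common constant~$K$.

\head{Lemma 2.1} {\em For every $\varphi\in\rz^\Lambda$ we have}
\begin{equation}\label{sob}
\|\varphi\|_6\le c\,\|\varphi\|_{V_h},\qquad
\|\varphi\|_\infty\le c\,\|\varphi\|_{V_h}^{1/2}\,\|(1+A)\varphi\|^{1/2}.
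\end{equation}
{\em Moreover,}
\begin{equation}\label{trace}
h^3\Tr\,(1+A)^{-1}\le c\,h^2 .
\end{equation}

\head{Proof} The total variation of $\varphi$ in $\Omega$ is at most $\|\nabla_h\varphi\|_1$. The embedding $BV(\Omega)\subset L^{3/2}(\Omega)$ therefore bounds the norm of $\varphi$ in $L^{3/2}(\Omega)$ by $c(\|\varphi\|_1+\|\nabla_h\varphi\|_1)$. By following an inner normal, every site can be joined to a site whose cube lies in $\Omega$ by a path in $\Lambda$ with a bounded number of edges. Hence the same bound holds for $\|\varphi\|_{3/2}$. Applied to $\varphi^4$, it gives $\|\varphi\|_6^4\le c\|\varphi\|_6^3\|\varphi\|_{V_h}$, which is the first inequality.

The semigroup $e^{-t(1+A)}$ is symmetric and sub-Markovian. For such semigroups, the Sobolev inequality just proved implies that the norm from $L^2$ to $L^\infty$ is at most $ct^{-3/4}$ (see \cite[Thm.~2.4.2]{Dav}). By interpolation, the norm from $L^6$ to $L^\infty$ is at most $ct^{-1/4}$. The identity $\varphi=e^{-t(1+A)}\varphi+\int_0^te^{-\sigma(1+A)}(1+A)\varphi\,d\sigma$ then yields
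\[
\|\varphi\|_\infty\le c\,t^{-1/4}\|\varphi\|_6+c\,t^{1/4}\|(1+A)\varphi\|,
\]
and we optimize in $t$. Finally, $\|\varphi\|_*\le c\|\varphi\|_{6/5}$ by duality. For the indicator of a site $x$, this reads $h^3((1+A)^{-1})_{xx}\le ch^5$. Summing over $x$ gives \eqref{trace}.\qed

\head{Lemma 2.2} {\em Assume} {\bf (A1)}--{\bf (A3)}{\em , let $(\rho,\mu)$ be a regular solution, and put $\br:=\Pi\rho$ and $\bmu:=\Pi\mu$. Then}
\begin{align}
&a(\br)\,\bmu_t+\bmu\,g'(\br)\,\br_t+A\bmu=\Pi u+f_1,\label{c1}\\
&\delta\,\br_t+B_h\br+F'(\br)=\bmu\,g'(\br)+f_2,\label{c2}
\end{align}
{\em where $\int_0^T(\|f_1\|_*^2+\|f_2\|^2)\,dt\le c\,h^{2/3}$. In addition, we have on $[0,T]$ that}
\begin{equation}\label{c3}
\|\br-\rho^e\|+\|\bmu-\mu^e\|\le c\,h,\qquad \|\nabla_h\bmu\|_6\le c .
\end{equation}

\head{Proof} The bounds \eqref{c3} follow from Poincar\'e's inequality on the cubes and from $W\subset W^{1,6}(\Omega)$. We apply $\Pi$ to \eqref{ss1} and \eqref{ss2}. By \eqref{c3},
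\[
\|\Pi(a(\rho)\mu_t)-a(\br)\bmu_t\|_{3/2}\le c\,h\,\|\mu_t\|_{L^6(\Omega)},
\]
and the other pointwise nonlinearities produce errors of order $h$ in $L^2(\Omega_h)$. The cubes that are not contained in $\Omega$ have total volume $O(h)$, and $\Pi B[\rho]$ and $B_h\br$ are bounded. Moreover, the zero extensions of $\br$ and $\rho$ differ by $O(h^{1/2})$ in $L^2(\rz^3)$. Hence $\|\Pi B[\rho]-B_h\br\|\le ch^{1/2}$.

It remains to estimate $\|A\bmu+\Pi\Delta\mu\|_*$. Let $\Pi_0$ be defined like $\Pi$, but with the extension by zero. H\"older's inequality gives $\|(\Pi-\Pi_0)\Delta\mu\|_{6/5}\le ch^{1/3}$. Since $\dn\mu=0$, the divergence theorem on the sets $C_x\cap\Omega$ yields
\[
(A\bmu+\Pi_0\Delta\mu,\varphi)=h^3\sum_{\{x,y\}}e_{xy}\,\frac{\varphi_y-\varphi_x}h,\qquad
e_{xy}:=\frac{\bmu_y-\bmu_x}h-\frac1{h^2}\int_{S_{xy}\cap\Omega}\nabla\mu\cdot\frac{y-x}h .
\]
Here, the sum runs over the edges, and $S_{xy}$ is the common face of $C_x$ and $C_y$. If the closures of both cubes lie in $\Omega$, then $e_{xy}$ vanishes for affine functions, and the trace and Poincar\'e inequalities give $h^3e_{xy}^2\le ch^2\|D^2\mu^e\|_{L^2(C_x\cup C_y)}^2$. For the other edges, the same holds with the additional term $c\|\nabla\mu^e\|^2_{L^2(C_x\cup C_y)}$. These cubes fill a layer of volume $O(h)$, and $\nabla\mu^e$ is bounded in $L^6$. Thus $h^3\sum e_{xy}^2\le ch^{2/3}$.\qed

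\section{Averaging of the thermal fluctuations}

We write $s$ and $a$ for $s(r)$ and $a(r)$, regarded also as diagonal matrices, and put $L:=s^{-1}As^{-1}\ge0$. Given the solution to \eqref{l1}--\eqref{l3}, we define $\zeta$ and $\mu^h$ by
\begin{equation}\label{split}
d\zeta=-L\zeta\,dt+s^{-1}dM,\quad\zeta(0)=\zeta_0,\qquad \xi=s\,\mu^h+\zeta .
\end{equation}
Subtracting from \eqref{l2}, we find $s\,\pt(s\mu^h)+A\mu^h=\Pi u$, that is,
\begin{equation}\label{muh}
a(r)\,\pt\mu^h+\mu^h\,g'(r)\,v+A\mu^h=\Pi u,\qquad\mu^h(0)=\Pi\mu_0 .
\end{equation}
So the nonstandard structure of \eqref{ss1} holds exactly, path by path. Testing \eqref{muh} by $\mu^h$ gives
\begin{equation}\label{muhb}
\|\mu^h(t)\|\le c\quad\mbox{for all }t\in[0,T].
\end{equation}
We have to show that $\zeta$ does almost no work in \eqref{l1}. This process is not small. It is neither Gaussian nor known to be centered, since $L$ depends on its past. Let $T_h$ be the largest $t\le T$ such that $m\|v\|^2\le1$ on $[0,t]$.

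\head{Theorem 3.1} {\em Assume} {\bf (A1)}--{\bf (A4)} {\em and $h^{1/8}\le m\le1$. Then there is an event ${\cal A}$ with $\PP({\cal A})\ge1-c\,h^{1/16}$ on which the following holds. For all $t\le T_h$, all $\Phi\in\{s,1/s,s'\}$, and all absolutely continuous $\varphi:[0,t]\to\rz^\Lambda$,}
\begin{align}
&\Bigl|\int_0^t(\Phi(r)\,\zeta,v)\,d\sigma\Bigr|\le c\,m,\label{av1}\\
&\Bigl|\int_0^t(\Phi(r)\,\zeta,\varphi)\,d\sigma\Bigr|\le c\,m^{3/2}\Bigl(\sup_{[0,t]}\|\varphi\|+\int_0^t\|\dot\varphi\|\,d\sigma\Bigr).\label{av2}
\end{align}

\head{Proof} We set $\tau:=h^{1/2}$ and $\ell:=4\,(\log(1/h))^{1/2}$, and note that
\begin{equation}\label{par}
\tau\le m^4,\qquad \tau\,\ell^2\le c\,h^{3/8}\le c\,m^3 .
\end{equation}
Let $t_j:=j\tau$ and $I_j:=[t_j,t_{j+1})$. Sums over $j$ refer to the indices with $0\le t_j\le T$.

\step1 We construct Gaussian approximations. For $t\in[t_j,t_{j+2}]$, we put
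\[
r^j(t):=r(t_j)+(t-t_j)\,v(t_j),\qquad s^j:=s(r^j),\qquad L^j:=(s^j)^{-1}A\,(s^j)^{-1},
\]
and solve
\[
dG^j=-L^jG^j\,dt+{\bf 1}_{I_j}\,(s^j)^{-1}dM,\qquad G^0(0)=\zeta_0,\qquad G^j(t_j)=0\ \mbox{ for }j\ge1 .
\]
For $j\ge1$ we condition on ${\cal F}_{t_j}$; for $j=0$ no conditioning is needed. The coefficients are then deterministic, and $G^j$ is a centered Gaussian process. Its covariance matrix $C(t)$ solves $\dot C=-L^jC-CL^j+2\,{\bf 1}_{I_j}L^j$. Hence $1-C$ solves the same Lyapunov equation with the nonnegative source $2(1-{\bf 1}_{I_j})L^j$ and a nonnegative initial value. It follows that $0\le C(t)\le1$.

Let $U(t,\sigma)$ be the propagator of $-L^j$, which is a contraction. We claim that
\begin{equation}\label{HS}
Y(t):=h^3\Tr\bigl(U(t,\sigma)\,U(t,\sigma)^\top\bigr)\le\frac{c\,h^2}{t-\sigma}\quad\mbox{for }t_j\le\sigma<t\le t_{j+2}.
\end{equation}
Indeed, let $w(t)$ be the image of an independent standard Gaussian vector under $U(t,\sigma)$. Then $Y=\EE\|w\|^2$ and $\dot Y=-2\,\EE\|\nabla_h(w/s^j)\|^2$. The covariance of $w$ is at most $1$, so $\EE\|s^jw\|_*^2\le ch^2$ by \eqref{trace}. Since $\|w\|^2\le\|w/s^j\|_{V_h}\|s^jw\|_*$, we obtain $Y^2\le ch^2(Y-\dot Y)$. Thus $\widetilde Y:=e^{\sigma-t}\,Y$ satisfies $\pt\widetilde Y\le-\widetilde Y^2/(ch^2)$, and \eqref{HS} follows.

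For $\sigma<t$, the Cauchy--Schwarz inequality for traces now gives
\[
\EE\,(G^j(t),G^j(\sigma))=h^3\Tr\bigl(U(t,\sigma)\,C(\sigma)\bigr)\le c\,h\,(t-\sigma)^{-1/2}.
\]
Hence $\EE\|\int_{I_j}G^j\,dt\|^2\le ch\tau^{3/2}$. For $t\in I_{j+1}$ we have $G^j(t)=U(t,t_{j+1})G^j(t_{j+1})$, so that $\EE\|G^j(t)\|^2\le ch^2/(t-t_{j+1})$. These bounds do not depend on the conditioning. Therefore
\[
X:=\sum_j\Bigl(\Bigl\|\int_{I_j}G^j\,dt\Bigr\|+\frac1\tau\int_{I_{j+1}}\|G^j\|\,dt\Bigr)
\]
satisfies $\EE X\le c\,(h^{1/2}\tau^{-1/4}+h\,\tau^{-3/2})\le c\,h^{1/4}$. Moreover, $\EE\exp(\|G^j(t)\|_\infty^2/4)\le\sqrt2\,\#\Lambda\le ch^{-3}$. By Jensen's inequality, the same bound holds when $\|G^j(t)\|_\infty^2$ is replaced by its mean over $[t_j,t_{j+2}]$. Let ${\cal A}$ be the event on which
\begin{equation}\label{event}
X\le h^{3/16}\quad\mbox{and}\quad\int_{t_j}^{t_{j+2}}\|G^j\|_\infty^2\,dt\le2\,\tau\,\ell^2\quad\mbox{for all }j .
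\end{equation}
By Markov's inequality, its complement has probability at most $ch^{1/16}+c\tau^{-1}h\le ch^{1/16}$. From now on we argue pathwise on ${\cal A}$, where $X\le m^{3/2}$.

\step2 Let $Z^j$ be the solution on $[t_j,T]$ to
\[
dZ^j=-LZ^j\,dt+{\bf 1}_{I_j}\,s^{-1}dM,\qquad Z^j(t_j)=G^j(t_j).
\]
By linearity, $\zeta(t)=\sum_{t_j\le t}Z^j(t)$. Put $I_j^*:=[t_j,t_{j+2}]\cap[0,T_h]$ and $D_j:=\int_{I_j^*}\|\dot v\|\,dt$. We show that
\begin{equation}\label{ZG}
\int_{I_j^*}\|Z^j-G^j\|\,dt\le c\,\tau^2\,\ell\,D_j .
\end{equation}
The processes $s$ and $s^j$ are continuously differentiable. Hence the noise cancels in $y:=sZ^j-s^jG^j$, and we have $y(t_j)=0$ and
\begin{equation}\label{yeq}
\dot y=-A\Bigl(\frac ya+p_1\Bigr)+\frac{s'(r)}{s(r)}\,v\,y+p_2+p_3,
\end{equation}
where
\begin{align*}
&p_1:=\Bigl(\frac{s^j}a-\frac1{s^j}\Bigr)G^j,\qquad p_2:=s'(r^j)\,(v-v(t_j))\,G^j,\\
&p_3:=s^j\Bigl(\frac{s'(r)}{s(r)}-\frac{s'(r^j)}{s(r^j)}\Bigr)v\,G^j .
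\end{align*}
On $I_j^*$ we have $\|v-v(t_j)\|\le D_j$, $\|r-r^j\|\le2\tau D_j$, and $\|v\|\le m^{-1/2}\le\tau^{-1/4}$. With $P:=\tau D_j\|G^j\|_\infty$, this gives
\[
\|p_1\|+\tau\,\|p_2\|+\tau^{1/4}\|p_3\|_1\le c\,P .
\]
We test \eqref{yeq} by $\chi:=(A+\tau^{-1})^{-1}y$, and define $N\ge0$ by $\tau N^2=(y,\chi)=\|\nabla_h\chi\|^2+\tau^{-1}\|\chi\|^2$. Then
\[
A\chi=y-\tau^{-1}\chi,\qquad\|A\chi\|\le\|(1+A)\chi\|\le\|y\|,\qquad\|\chi\|\le\tau N,
\]
and \eqref{sob} yields $\|\chi\|_\infty\le c\,\tau^{1/4}N^{1/2}\|y\|^{1/2}$. Consequently,
\begin{align*}
\frac\tau2\,\frac d{dt}N^2+\Bigl(\frac ya,y\Bigr)
&\le c\,\bigl(N\|y\|+P\|y\|+PN+(\|y\|+P)\,N^{1/2}\|y\|^{1/2}\bigr)\\
&\le\frac12\Bigl(\frac ya,y\Bigr)+c\,N^2+c\,P^2 .
\end{align*}
The interval $I_j^*$ has length at most $2\tau$. Gronwall's lemma and \eqref{event} therefore give
\[
\int_{I_j^*}\|y\|^2dt\le c\int_{I_j^*}P^2dt\le c\,\tau^3\ell^2D_j^2 .
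\]
Since $\|Z^j-G^j\|\le c(\|y\|+P)$, we arrive at \eqref{ZG}.

\step3 Let $G:=G^j$ on $I_j$, and $D:=\int_0^{T_h}\|\dot v\|\,dt$, so that $\sum_jD_j\le2D$. After the time $t_{j+1}$, the norm $\|Z^j\|$ does not increase, because $L\ge0$. If $t_{j+1}<T_h$, we thus have
\[
\int_{t_{j+1}}^{T_h}\|Z^j\|\,dt\le\frac c\tau\int_{I_{j+1}\cap[0,T_h]}\|Z^j\|\,dt\le c\,\tau\,\ell\,D_j+\frac c\tau\int_{I_{j+1}}\|G^j\|\,dt .
\]
We sum over $j$, use \eqref{ZG} once more, and find that
\begin{equation}\label{zG}
\int_0^{T_h}\|\zeta-G\|\,dt\le c\,\tau\,\ell\,D+c\,X .
\end{equation}
On $[0,T_h]$ we have $\|r\|+\|v\|\le cm^{-1/2}$. Hence \eqref{l1}, \eqref{muhb}, \eqref{event} and \eqref{zG} imply that $mD\le c\,(m^{-1/2}+\ell+\tau\ell D)$. As $\tau\ell/m\le h^{3/8}\ell$ is small, the last term can be absorbed. In view of \eqref{par}, we conclude that
\begin{equation}\label{DzG}
D\le c\,\ell\,m^{-3/2}\quad\mbox{and}\quad\int_0^{T_h}\|\zeta-G\|\,dt\le c\,m^{3/2}.
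\end{equation}

\step4 Let $t\le T_h$, and let $\psi:[0,t]\to\rz^\Lambda$ be absolutely continuous. If $I_j\subset[0,t]$, then \eqref{event} gives
\[
\Bigl|\int_{I_j}(G,\psi)\,d\sigma\Bigr|\le\Bigl\|\int_{I_j}G^j\,d\sigma\Bigr\|\,\|\psi(t_j)\|+c\,\tau\,\ell\int_{I_j}\|\dot\psi\|_1\,d\sigma .
\]
The last, incomplete interval contributes at most $c\,\tau\ell\sup\|\psi\|$. Together with \eqref{DzG}, this shows that
\[
\Bigl|\int_0^t(\zeta,\psi)\,d\sigma\Bigr|\le c\,m^{3/2}\sup_{[0,t]}\|\psi\|+c\,\tau\,\ell\int_0^t\|\dot\psi\|_1\,d\sigma .
\]
For $\psi=\Phi(r)\varphi$ we have $\|\dot\psi\|_1\le c\,(m^{-1/2}\|\varphi\|+\|\dot\varphi\|)$, and \eqref{av2} follows from \eqref{par}. For $\psi=\Phi(r)v$, the right-hand side is at most $cm+c\tau\ell\,(m^{-1}+D)\le cm$. This proves \eqref{av1}.\qed

\section{The viscous system and the control problem}

Let $(\rho,\mu)$ be a regular solution that corresponds to the realized path of $u$. With the notation of Lemma~2.2, we put
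\[
z:=r-\br,\qquad\eta:=\mu^h-\bmu,\qquad\gamma:=g(r)-g(\br),\qquad\Psi(y):=F(y)-\bmu\,g(y).
\]
Subtracting \eqref{c1} from \eqref{muh} and \eqref{c2} from \eqref{l1}, we obtain
\begin{align}
&a(r)\,\dot\eta+g'(r)\,v\,\eta+A\eta=-2\gamma\,\bmu_t-\bmu\,\dot\gamma-f_1,\label{d1}\\
&m\,\dot v+\delta\,\dot z+\Psi'(r)-\Psi'(\br)+B_hz=g'(r)\,\eta+s'(r)\,\zeta-f_2,\label{d2}
\end{align}
with $z(0)=\eta(0)=0$. We also record that
\begin{equation}\label{gam}
|\gamma|+|\dot\gamma-g'(r)\,\dot z|\le c\,|z| .
\end{equation}
Moreover, $\xi/s=\mu^h+\zeta/s$ and $s\xi=a\mu^h+s\zeta$. Hence \eqref{c3} and \eqref{av2}, the latter with time-independent $\varphi$, show that
\begin{equation}\label{errb}
\Err\le c\sup_{[0,T]}\,(\|z\|+\|\eta\|)+c\,m\quad\mbox{on }{\cal A}\cap\{T_h=T\}.
\end{equation}

\head{Theorem 4.1} {\em Assume} {\bf (A1)}--{\bf (A4)} {\em and $\delta>0$. Suppose that, for almost every path of $u$, the system \eqref{ss1}--\eqref{ss3} has a regular solution with $\|\rho_{tt}\|_{L^2(Q)}\le K$. Then there are $m_0>0$ and $c>0$, independent of $u$, such that, for $h^{1/8}\le m\le m_0$,}
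\[
\Err\le c\,m^{1/2}\quad\mbox{\em with probability at least }\,1-c\,h^{1/16}.
\]
{\em In particular, this holds under} {\bf (A2)} {\em and} {\bf (A5)}{\em , with $(\rho,\mu)={\cal S}(u)$, for every progressively measurable $u$ whose paths lie in $\uad$.}

\head{Proof} We work on ${\cal A}$ and on $[0,T_h]$. We test \eqref{d1} by $\eta$, observing that $a(r)\dot\eta\eta+g'(r)v\eta^2=\frac12\pt(a(r)\eta^2)$. By \eqref{gam},
\[
\frac12\frac d{dt}(a(r),\eta^2)+\|\nabla_h\eta\|^2\le c\,\|z\|\,\|\bmu_t\|_3\,\|\eta\|_6+c\,(\|\dot z\|+\|z\|)\,\|\eta\|+\|f_1\|_*\|\eta\|_{V_h}.
\]
Next, we test \eqref{d2} by $\dot z=v-\br_t$ and add $\frac12\frac d{dt}\|z\|^2=(z,\dot z)$. This gives
\begin{align*}
&\frac12\frac d{dt}\bigl(m\|\dot z\|^2+\|z\|^2\bigr)+\delta\,\|\dot z\|^2\\
&\le c\,\bigl(\|z\|+\|\eta\|+m\|\br_{tt}\|+\|f_2\|\bigr)\|\dot z\|+(s'(r)\zeta,v-\br_t).
\end{align*}
By Theorem~3.1, the integral of the last term over $(0,t)$ is at most $cm$. Also $m\|\dot z(0)\|^2\le cm$ and $h^{2/3}\le m$. We add the two inequalities, integrate, and use \eqref{sob}, Lemma~2.2 and Young's inequality. The result is
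\[
m\|\dot z(t)\|^2+\|z(t)\|^2+\|\eta(t)\|^2\le c\,m+c\int_0^t\bigl(1+\|\bmu_t\|_3^2\bigr)\bigl(\|z\|^2+\|\eta\|^2\bigr)d\sigma .
\]
By \eqref{reg} and Gronwall's lemma, the left-hand side is at most $cm$. In particular, $\|v\|\le c$ on $[0,T_h]$. If $m_0$ is small, this forces $T_h=T$, and \eqref{errb} applies. The last assertion follows from Remark~2.\qed

\vspace{4mm}
To evaluate the cost on the lattice, we divide $[0,T]$ into $\lceil m^{-1/4}\rceil$ intervals of equal length. On each of them, we let $\widehat\mu$ be the time average of $\xi/s(r)$. The {\em microscopic cost} of a control is the random variable $J(u,r,\widehat\mu)$, with $r$ and $\widehat\mu$ restricted to $Q$.

\head{Corollary 4.2} {\em Assume} {\bf (A2)}, {\bf (A4)} {\em and} {\bf (A5)}{\em , let $J_*$ be the optimal value of} {\bf (CP)}{\em , and let $h^{1/8}\le m\le m_0$. If the paths of $u$ lie in $\uad$, then}
\begin{equation}\label{Jb}
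|J(u,r,\widehat\mu)-J(u,{\cal S}(u))|\le c\,m^{1/4}
\end{equation}
{\em with probability at least $1-ch^{1/16}$. On the same event, $J(u,r,\widehat\mu)\ge J_*-cm^{1/4}$. If $u$ is a deterministic optimal control of} {\bf (CP)}{\em , then also $J(u,r,\widehat\mu)\le J_*+cm^{1/4}$.}

\head{Proof} The length $\theta$ of the averaging intervals is comparable to $m^{1/4}$. By Theorem~4.1, $\widehat\mu$ differs from the corresponding average of $\Pi\mu$ by at most $cm^{1/2}/\theta$ in $L^2(Q)$. By \eqref{reg} and \eqref{c3}, this average differs from $\mu$ by at most $c(\theta+h)$. Hence $\|r-\rho\|_{L^2(Q)}+\|\widehat\mu-\mu\|_{L^2(Q)}\le cm^{1/4}$, which implies \eqref{Jb}. It remains to note that $J(u,{\cal S}(u))\ge J_*$ for every path of $u$, with equality for an optimal control.\qed

\vspace{4mm}
One might expect that the simplest lattice version of \eqref{ss2}, namely \eqref{l1} with $m=0$ and without the initial condition for $v$, has the same limit. This is false, even at equilibrium.

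\head{Proposition 4.3} {\em Assume} {\bf (A1)}--{\bf (A4)} {\em with $m=0$, $\delta=1$ and $u=0$. Let $(\rho_0,\mu_0)$ be a stationary solution to \eqref{ss1}--\eqref{ss3} with $g'(\rho_0)\ne0$ a.\,e. in $\Omega$. Then there is no sequence $h\to0$ along which $\Err\to0$ in probability.}

\head{Proof} Suppose that there is one. Limits and bounds are understood in probability. Both ${\cal H}(0)$ and $T^{-1}\int_0^T{\cal H}\,dt$ tend to $\int_\Omega(F(\rho_0)+\frac12\rho_0B[\rho_0]-a(\rho_0)\mu_0)\,dx$. Hence \eqref{energy} gives $\int_0^T(T-t)\|v\|^2dt\to0$. It follows that
\[
s'(r)\,\xi=v+F'(r)+B_hr\to\mu_0\,g'(\rho_0)\quad\mbox{in }L^2(\Omega\times(0,T/2)).
\]
Since $s'(\rho_0)\neq0$ almost everywhere, $y:=s(r)\xi-\Pi(a(\rho_0)\mu_0)$ tends to zero in measure on $\Omega\times(0,T/2)$. Let ${\rm deg}_x\le6$ be the number of neighbors of $x$. By It\^o's formula,
\[
h^2\,d(\cos y,1)=-(\cos y,{\rm deg})\,dt+h^2\bigl(\sin y,A(\xi/s)-s'(r)\,\xi\,v\bigr)dt-h^2(\sin y,dM).
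\]
We integrate over $(0,T/2)$. The left-hand side is $O(h^2)$, and the stochastic integral has variance $O(h^5)$. The term containing $v$ tends to zero, since $s'(r)\xi$ and $v$ are bounded in $L^2(\Omega_h\times(0,T/2))$. Next, It\^o's formula for $\|\xi\|^2$ gives $\EE\int_0^T\|\nabla_h(\xi/s)\|^2dt\le ch^{-2}$. As $0\le A\le12h^{-2}$, the function $h^2A(\xi/s)$ is bounded in $L^2$, whereas $\sin y\to0$ in $L^2$. So this term vanishes as well. We conclude that $\int_0^{T/2}(\cos y,{\rm deg})\,dt\to0$. But this integral tends to $3T|\Omega|$.\qed

\head{Remark 3} The reason is that, for $m=0$, the velocity inherits the fluctuations of $\xi$, and the friction dissipates their energy. A formal computation suggests that this adds the source $g'(\rho)^2/a(\rho)$ to \eqref{ss1}, and that the two regimes meet at $m\approx h^2$. We do not prove either statement.

\section{The system without viscosity}

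In this section $\delta=0$, and $u$ is deterministic. We call a regular solution a {\em stable classical solution} if $\rho,\mu\in C^1([0,T];C^0(\overline\Omega))$ and if there is some $\kappa>0$ such that
\begin{align}
&\mu\ge\kappa\quad\mbox{and}\quad F''(y)-\mu\,g''(y)\ge\kappa\quad\mbox{in }\overline Q,\mbox{ for all }y\in\rz,\label{S1}\\
&({\cal K}(t)\varphi,\varphi)_H\ge\kappa\,\|\varphi\|_H^2\quad\mbox{for all }\varphi\in H\mbox{ and }t\in[0,T],\label{S2}
\end{align}
where
\begin{equation}\label{Kdef}
{\cal K}\varphi:=\Bigl(F''(\rho)-\mu\,g''(\rho)+\frac{\mu\,g'(\rho)^2}{a(\rho)}\Bigr)\varphi+B[\varphi].
\end{equation}
By \eqref{S1}, the local part of the free energy is convex, so that segregation is caused by the interaction, as in \cite{GL}. The operator ${\cal K}$ is the Hessian of the energy with respect to $\rho$ when $a(\rho)\mu^2$, which is minus twice the microentropy, is kept fixed. Thus \eqref{S2} expresses adiabatic stability. It allows the isothermal Hessian $F''-\mu g''+B$ to be indefinite. From now on, constants may also depend on the solution.

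\head{Theorem 5.1} {\em Assume} {\bf (A1)}--{\bf (A4)} {\em with $\delta=0$ and a deterministic $u$. Let $(\rho,\mu)$ be a stable classical solution on $[0,T]$, and let $\omega$ be the modulus of continuity of $\rho_t:[0,T]\to H$. Then there are $m_0>0$ and $c>0$ such that, for $h^{1/8}\le m\le m_0$,}
\[
\Err\le c\,\bigl(m^{1/4}+\omega(m^{1/4})\bigr)\quad\mbox{\em with probability at least }\,1-c\,h^{1/16}.
\]

\head{Proof} We put $\theta:=m^{1/4}$, $\vartheta:=\theta+\omega(\theta)$, and $\lambda:=(\|z\|^2+\|\eta\|^2)^{1/2}$. Except in Step~3, we work on ${\cal A}$ and on $[0,T_h]$.

\step1 We derive a relative energy inequality. The function
\[
q(t):=\frac1\theta\int_t^{t+\theta}\br_t(\min\{\sigma,T\})\,d\sigma
\]
satisfies $\|q\|\le c$, $\|\dot q\|\le c/\theta$ and $\|q-\br_t\|\le c\,\omega(\theta)$. For ${\cal R}:=\Psi(r)-\Psi(\br)-\Psi'(\br)z$, a direct computation shows that
\[
\dot{\cal R}=(\Psi'(r)-\Psi'(\br))\,\dot z+\bigl(\Psi'(r)-\Psi'(\br)-\Psi''(\br)z\bigr)\br_t-(\gamma-g'(\br)z)\,\bmu_t .
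\]
The last two terms are bounded by $cz^2$. We test \eqref{d2} by $v-q=\dot z+(\br_t-q)$. Since
\[
(m\|\dot q\|+\|f_2\|)\,\|v-q\|\le m\|v-q\|^2+c\,\theta^2+m^{-1}\|f_2\|^2,
\]
we obtain
\begin{align}
&\frac d{dt}\Bigl(\frac m2\|v-q\|^2+({\cal R},1)+\frac12(B_hz,z)\Bigr)\le(g'(r)\,\eta,\dot z)+(s'(r)\,\zeta,v-q)\nonumber\\
&\qquad+c\,\bigl(m\|v-q\|^2+\lambda^2+\vartheta^2+m^{-1}\|f_2\|^2\bigr).\label{e1}
\end{align}
Without friction, the first term on the right cannot be absorbed. To cancel it, we test \eqref{d1} by $\eta/\bmu$. From \eqref{c3}, \eqref{S1}, and $\|\eta\|_3\le c\|\eta\|^{1/2}\|\eta\|_{V_h}^{1/2}$, we infer that $\|\eta/\bmu\|_{V_h}\le c\|\eta\|_{V_h}$ and, for some $c_0>0$,
\[
(A\eta,\eta/\bmu)\ge\frac{\|\nabla_h\eta\|^2}{\max\mu}-c\,\|\nabla_h\eta\|\,\|\eta\|_3\ge2c_0\|\eta\|_{V_h}^2-c\,\|\eta\|^2 .
\]
Hence, by \eqref{gam},
\begin{equation}\label{e2}
\frac12\frac d{dt}\Bigl(\frac{a(r)}{\bmu},\eta^2\Bigr)+c_0\|\eta\|_{V_h}^2\le-(g'(r)\,\dot z,\eta)+c\,(\lambda^2+\|f_1\|_*^2).
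\end{equation}
We add \eqref{e1} and \eqref{e2}, integrate, and use Theorem~3.1, Lemma~2.2, and $h^{2/3}\le m^2$. With
\[
{\cal E}:=({\cal R},1)+\frac12(B_hz,z)+\frac12\Bigl(\frac{a(r)}{\bmu},\eta^2\Bigr),
\]
we arrive at
\begin{equation}\label{e3}
\frac m2\|(v-q)(t)\|^2+{\cal E}(t)+c_0\!\int_0^t\!\|\eta\|_{V_h}^2d\sigma\le c\,\vartheta^2+c\!\int_0^t\!\bigl(m\|v-q\|^2+\lambda^2\bigr)d\sigma .
\end{equation}

\step2 The functional ${\cal E}$ may be negative, so we also follow the microentropy. We fix a sequence $(\varphi_j)\subset C^1(\overline\Omega)$ that is dense in $H$, and set
\[
y_j:=\bigl(a(r)\,(\mu^h)^2-a(\br)\,\bmu^2,\ \Pi\varphi_j\bigr).
\]
Then $y_j(0)=0$, and $|y_j|\le c_j\lambda$ by \eqref{muhb}. The function $f:=a(\br)\bmu_t+\bmu g'(\br)\br_t$ is bounded, and \eqref{muh} and \eqref{c1} give
\[
\tfrac12\,\dot y_j=(f\eta,\Pi\varphi_j)-(A\eta+f_1,\mu^h\,\Pi\varphi_j).
\]
Since $\|\mu^h\,\Pi\varphi_j\|_{V_h}\le c_j(1+\|\eta\|_{V_h})$, it follows that
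\begin{equation}\label{e4}
\frac d{dt}\,y_j^2\le c_j\,\lambda\,\bigl(\|\eta\|_{V_h}+\|f_1\|_*\bigr)\bigl(1+\|\eta\|_{V_h}\bigr).
\end{equation}

\step3 We now regard ${\cal E}$, $y_j$ and $\lambda$ as functions of $h$, $t$ and arbitrary $z,\eta\in\rz^\Lambda$, with $r=\br(t)+z$ and $\mu^h=\bmu(t)+\eta$. We claim that there is an integer $n$ such that
\begin{equation}\label{coerc}
{\cal E}+n\sum_{j\le n}y_j^2\ge\frac{\lambda^2}n\quad\mbox{whenever }h\le\frac1n\mbox{ and }\lambda\le\frac1n .
\end{equation}
Otherwise, for each $n$ we can pick $h_n,t_n,z_n,\eta_n$ that violate \eqref{coerc}; then $0<\lambda_n\le1/n$. We extend $Z_n:=z_n/\lambda_n$ and $N_n:=\eta_n/\lambda_n$ by zero. Along a subsequence, $t_n\to t$, and $Z_n\rightharpoonup Z$ and $N_n\rightharpoonup N$ in $L^2(\rz^3)$. The limits vanish outside $\Omega$. Below, $\rho$ and $\mu$ are evaluated at the time $t$. By compactness,
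\[
(B_{h_n}Z_n,Z_n)\to(B[Z],Z)_H .
\]
We have ${\cal R}=\frac12p_nz_n^2$, where $\kappa\le p_n\le c$ by \eqref{S1}. Since $z_n\to0$ in $L^2$, the functions $p_n$ converge in measure on $\Omega$ to $p:=F''(\rho)-\mu g''(\rho)$. Therefore $\sqrt{p_n}\,Z_n\rightharpoonup\sqrt p\,Z$ in $H$. The last term of ${\cal E}$ is treated in the same way, and we obtain
\begin{equation}\label{lsc}
0\ge\liminf_{n\to\infty}\frac{\cal E}{\lambda_n^2}\ge\frac12\int_\Omega\Bigl(p\,Z^2+\frac{a(\rho)}\mu\,N^2\Bigr)dx+\frac12(B[Z],Z)_H .
\end{equation}
As ${\cal E}/\lambda_n^2$ is bounded from below, the failure of \eqref{coerc} implies that $y_j/\lambda_n\to0$ for every~$j$. On the other hand,
\[
\frac{y_j}{\lambda_n}=\Bigl(a(r)(2\bmu+\eta_n)N_n+2\bmu^2\frac{\gamma}{\lambda_n},\ \Pi\varphi_j\Bigr)\to2\int_\Omega\mu\,\bigl(a(\rho)N+\mu\,g'(\rho)Z\bigr)\varphi_j\,dx .
\]
Hence $N=-\mu g'(\rho)Z/a(\rho)$, and the right-hand side of \eqref{lsc} equals $\frac12({\cal K}(t)Z,Z)_H$. By \eqref{S2}, we have $Z=0$. But then $(B_{h_n}Z_n,Z_n)\to0$, so that
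\[
\liminf_{n\to\infty}\frac{\cal E}{\lambda_n^2}\ge\frac12\min\Bigl\{\kappa,\frac{\inf a}{\max\mu}\Bigr\}>0 .
\]
This contradicts \eqref{lsc} and proves the claim.

\step4 We fix $n$ as in \eqref{coerc}. By \eqref{e4} and Young's inequality, there is some $\lambda_0\in(0,1/n]$ such that
\[
\frac d{dt}\,n\sum_{j\le n}y_j^2\le c_0\|\eta\|_{V_h}^2+c\,(\lambda^2+\|f_1\|_*^2)\quad\mbox{as long as }\lambda\le\lambda_0 .
\]
Let $T'$ be the largest time in $[0,T_h]$ such that $\lambda\le\lambda_0$ on $[0,T']$. We integrate the last inequality, add it to \eqref{e3}, and apply \eqref{coerc} and Gronwall's lemma. This gives
\[
m\|v-q\|^2+\lambda^2\le c\,\vartheta^2\quad\mbox{on }[0,T'].
\]
If $m_0$ is small, then $\lambda<\lambda_0$ and $m\|v\|^2<1$ on $[0,T']$. Hence $T'=T_h=T$, and the assertion follows from \eqref{errb}.\qed

\vspace{4mm}
It remains to show that stable initial data give rise to solutions to which Theorem~5.1 applies.

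\head{Proposition 5.2} {\em Assume} {\bf (A1)} {\em and} {\bf (A2)}{\em , with $F,g\in C^\infty(\rz)$, $\delta=0$, and $u\in C^1([0,T];C^0(\overline\Omega))$. Let $\rho_0\in C^0(\overline\Omega)$ and $\mu_0\in C^2(\overline\Omega)\cap W$ satisfy $B[\rho_0]+F'(\rho_0)=\mu_0g'(\rho_0)$, as well as \eqref{S1} and \eqref{S2} at $t=0$. Then, for suitable $T_0\in(0,T]$ and $K>0$, there is a stable classical solution on $[0,T_0]$.}

\head{Proof} Let $E:=C^0(\overline\Omega)$, and let $E_1$ be the domain of the Neumann Laplacian in $E$, which is dense in $E$. For $(\rho,\mu)$ close to $(\rho_0,\mu_0)$ in $E\times E$, the conditions \eqref{S1} and \eqref{S2} persist with $\kappa/2$. Write ${\cal K}=k_0+B$, where $k_0\ge\kappa/2$ is the function in parentheses in \eqref{Kdef}. This operator is injective and Fredholm of index zero on $E$. Thus it is invertible, and ${\cal K}^{-1}-1/k_0$ is compact. We consider the system
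\begin{equation}\label{abs}
\rho_t={\cal K}^{-1}\Bigl(\frac{g'(\rho)}{a(\rho)}\,(\Delta\mu+u)\Bigr),\qquad
\mu_t=\frac{\Delta\mu+u-\mu\,g'(\rho)\,\rho_t}{a(\rho)},
\end{equation}
where $\rho_t$ is substituted into the second equation. The right-hand side is a smooth map from a neighborhood of $(\rho_0,\mu_0)$ in $E\times E_1$ into $E\times E$, and it is of class $C^1$ in $t$ together with its derivative. Up to a bounded operator on $E\times E$, this derivative is
\[
(\varphi,\psi)\mapsto\bigl(T_1\Delta\psi,\ \nu\,\Delta\psi+T_2\Delta\psi\bigr),\qquad\nu:=\frac{F''(\rho)-\mu g''(\rho)}{a(\rho)\,k_0},
\]
where $T_1$ is bounded and $T_2$ is compact on $E$. As $\nu$ is continuous and positive, $\nu\Delta:E_1\to E$ generates an analytic semigroup \cite{Ste}. This property is stable under perturbations that are compact from $E_1$ into $E$ (see \cite{DS}). By its triangular form, the whole derivative is then sectorial, with the dense domain $E\times E_1$ and an equivalent graph norm. Under these conditions, \cite[Thm.~8.1.1]{Lun} provides a solution
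\[
(\rho,\mu)\in C^0([0,T_0];E\times E_1)\cap C^1([0,T_0];E\times E)
\]
to \eqref{abs} with the given initial values.

The second equation in \eqref{abs} is \eqref{ss1}. Both equations together say that the time derivative of $B[\rho]+F'(\rho)-\mu g'(\rho)$ vanishes, so \eqref{ss2} holds. Finally, $\mu$ and $B[\rho]$ are Lipschitz continuous in space, uniformly in time. By \eqref{ss2} and \eqref{S1}, so is $\rho$. Hence the solution is regular.\qed

\head{Remark 4} Consider the original choice $\varepsilon=0$, $g(y)=y$, together with
\[
F(y)=\hat c\,\bigl(y\log y+(1-y)\log(1-y)\bigr)+c_1y,\qquad\hat c>0,\quad c_1\in\rz .
\]
For positive and bounded $\mu$, both functions can be redefined outside any compact subinterval of $(0,1)$ so that {\bf (A1)} and \eqref{S1} hold: one makes $F''$ large wherever $g''\ne0$. Then ${\cal K}=F''(\rho)+\mu/(2\rho)+B$.

Let $\mu_0\in C^2(\overline\Omega)\cap W$ be any positive function, and let $\rho_0$ minimize $\int_\Omega(F(\rho)-\mu_0\rho+\frac12\rho B[\rho])\,dx$ for the logarithmic $F$. Then $F'(\rho_0)=\mu_0-B[\rho_0]$, so that $\rho_0$ is continuous and stays away from $0$ and $1$. Moreover, $F''(\rho_0)+B\ge0$. Proposition~5.2 and Theorem~5.1 therefore apply, whatever the strength of the kernel. More generally, \eqref{S2} holds as long as $\min\mu>2(\|B\|_{{\cal L}(H)}-4\hat c)$, even if the total free energy is not convex.

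\end{document}
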